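\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\begin{document}
\title{A Sharp Condition-Number Threshold for UT-AMP with Binary Priors at High SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo and Xi introduced approximate message passing with unitary transformation (UT-AMP) to obtain convergence, under Gaussian priors, without any condition on the matrix $A$. We determine how much of this robustness survives for equiprobable binary symbols at high signal-to-noise ratio (SNR). The algorithm is undamped, knows the noise variance $\sigma^2$, and starts from the prior mean and variance. The matrix is real, with average squared column norm one. If the condition number of $A$ is at most a constant below $\sqrt3$, then for each $0<\gamma<2$ and small $\sigma$, with high probability the bit error rate stays below $\exp(-\sigma^{-\gamma})$ for $\exp(\sigma^{-\gamma})$ iterations. For every bound above $\sqrt3$ we construct matrices, of order exponential in $\sigma^{-2}$, on which with high probability the bit error rate reaches $1/2-o(1)$ within $O(\sigma^{-2})$ iterations and stays there. Zero forcing has exponentially small error on the same matrices. The exponent $2$ in the failure time is optimal, and both results also hold for undamped vector AMP.
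\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{etection} of a vector $x$, uniformly distributed on $\{-1,1\}^N$, from
\begin{equation}
y=Ax+n \label{model}
\end{equation}
is a standard application of approximate message passing (AMP). Here $A$ is a known real $M\times N$ matrix, and $n\sim\mathcal N(0,\sigma^2I)$ is independent of $x$. Even with a Gaussian prior, scalar stepsize AMP converges at all SNRs only if the squared singular values of $A$ have a small peak-to-average ratio \cite{rsfs}. Guo and Xi \cite{gx} proposed to transform (\ref{model}) by the left singular matrix of $A$ and to average two of the variance vectors. Their analysis shows that the resulting algorithm, UT-AMP, converges for every $A$ under Gaussian priors with a common variance. They left other priors open, and reported good behavior with discrete priors on ill-conditioned channels. Such priors arise in its applications to equalization \cite{fde} and to orthogonal time frequency space modulation \cite{otfs}.

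The related vector AMP (VAMP) algorithm has a rigorous state evolution when the right singular vectors of $A$ are Haar distributed \cite{vamp}. For arbitrary matrices, convergence is proved in \cite{gec} for smooth strongly log-concave priors with frozen variances. Message passing with discrete priors and highly correlated matrices is studied numerically in \cite{furudoi}. It is also well known that parallel interference cancellation (PIC) \cite{va} can oscillate, which is called the ping-pong effect \cite{nhc}. We know of no earlier result that decides whether UT-AMP or VAMP reliably detects binary symbols on every well-conditioned matrix.

In this work, we show that the answer at high SNR changes at condition number $\sqrt3$. Below this value, both algorithms, run without damping from the prior mean and variance, are accurate on every matrix for a number of iterations that is stretched exponential in the SNR. Above it, there are large, specially designed matrices on which they first recover almost all symbols and then become no better than guessing. The signal and the noise are drawn from the very model that the algorithms assume. Hence the guarantee of \cite{gx} does not extend to binary priors, even for typical data and arbitrarily weak noise.

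Notations: Products and scalar functions of vectors are elementwise. The average of the elements of $v$ is $\av v$, and its average over an index set $a$ is $\av v_a$. For vectors $\|v\|=\av{v^2}^{1/2}$, and for matrices $\|\cdot\|$ is the usual spectral norm. The iterated logarithm is $\log^*$. Positive constants $c,C$ may change from line to line, and do not depend on $\sigma$, the dimensions or the iteration number. The symbol $o(1)$ refers to $\sigma\to0$ and is uniform in the dimensions and the iteration number.

\section{UT-AMP with Binary Priors}
Algorithm 1 is the algorithm of \cite{gx} with the posterior mean denoiser for the uniform binary prior. We write $\tau_t$ and $\nu_t$ for the variances called $\tau_x^t$ and $\tau_q$ there.

\begin{algorithm}
\caption{UT-AMP for binary symbols}
Let $A=U\Lambda V$ be a singular value decomposition, $r=U^Ty$ and $\lambda=\Lambda\Lambda^T\mathbf 1$.

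Start from $x^0=0$, $\tau_0=1$, $s^{-1}=0$. For $t=0,1,\dots$

1. $p^t=\Lambda Vx^t-\tau_t\lambda s^{t-1}$

2. $s^t=(r-p^t)/(\tau_t\lambda+\sigma^2)$

3. $1/\nu_t=N^{-1}\sum_i\lambda_i/(\tau_t\lambda_i+\sigma^2)$

4. $q^t=x^t+\nu_tV^T\Lambda^Ts^t$

5. $x^{t+1}=\tanh(q^t/\nu_t)$

6. $\tau_{t+1}=\av{1-(x^{t+1})^2}$
\end{algorithm}

The bit error rate $P_t$ is the fraction of indices with $x_ix_i^t\le0$. Let $\mathcal A(\kappa)$ be the set of real matrices, of any size, for which $G=A^TA$ satisfies
\[
\tr G=N,\qquad \lambda_{\max}(G)\le\kappa\,\lambda_{\min}(G).
\]
These matrices have condition number at most $\sqrt\kappa$. The zero-forcing estimate is $x+z$, where $z=G^{-1}A^Tn\sim\mathcal N(0,\sigma^2G^{-1})$. Each of its signs is wrong with probability at most $e^{-1/(2\kappa\sigma^2)}$, so detection itself is easy for every fixed $\kappa$.

\section{The Threshold and Its Sharpness}

\subsection{The Two Stages of UT-AMP}
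Put $d^t=x^t-x$, $e_t=\av{|d^t|}$, $w^t=q^t-x^t$, $\theta_t=\tau_t/\sigma^2$ and $\alpha_t=\tau_t/\nu_{t-1}$, with $\alpha_0=0$ and $w^{-1}=0$. Then $P_t\le e_t$, $\tau_t\le2e_t$ and $\|d^t\|^2\le2e_t$. Multiplying Line 2 by $\nu_tV^T\Lambda^T$ gives
\begin{equation}
w^t=B_t(z-d^t+\alpha_tw^{t-1}),\qquad B_t=\nu_tG(\tau_tG+\sigma^2I)^{-1}. \label{rec}
\end{equation}
The matrix $B_t$ is $G(\theta_tG+I)^{-1}$ scaled to have trace $N$. For $A\in\mathcal A(\kappa)$, inspection of the eigenvalues and Jensen's inequality give
\begin{equation}
\begin{gathered}
\tau_t+\sigma^2\le\nu_t\le\min\{\tau_t+\kappa\sigma^2,\ \kappa\tau_t+\sigma^2\},\\
\|B_t\|\le\kappa,\qquad\|B_t-I\|\le C/(1+\theta_t),\qquad\|B_t-G\|\le C\theta_t.
\end{gathered}\label{basic}
\end{equation}
Thus UT-AMP uses a zero-forcing filter while $\tau_t\gg\sigma^2$, and turns into PIC when $\tau_t\ll\sigma^2$. The first stage is short and succeeds for every $\kappa$.

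\begin{lem}
Fix $\kappa\ge1$ and $0<\gamma<2$. Let $\delta=\exp(-\sigma^{-\gamma})$, and let $T$ be the first $t$ with $\tau_t<\sigma^\gamma$. For $\sigma\le\sigma_0(\kappa,\gamma)$ and every $A\in\mathcal A(\kappa)$, the following hold with probability at least $1-\delta$:
\begin{enumerate}
\item $T\le C+\log^*(1/\sigma)$ and $\tau_{T-1}\le C/\log(1/\sigma)$;
\item $\alpha_t\le\sqrt{\tau_t}\le0.7^t$ for $t\le T$, $\|z\|\le1$ and $\|w^T\|\le C$;
\item $P_t\le\delta$ for $1\le t\le T+1$, and $e_{T+1}\le\delta$.
\end{enumerate}
\end{lem}
\begin{proof}See Appendix A.\end{proof}

\subsection{Reliability and Failure of UT-AMP}

\begin{thm}
Fix $\kappa\ge1$ and $0<\gamma<2$. For $\sigma\le\sigma_0(\kappa,\gamma)$ and every $A\in\mathcal A(\kappa)$, with probability at least $1-\exp(-\sigma^{-\gamma})$, Algorithm 1 satisfies
\[
P_t\le\exp(-\sigma^{-\gamma})\quad\text{for all}\quad 1\le t\le
\begin{cases}\exp(\sigma^{-\gamma}),&\kappa<3,\\ \sigma^{-\gamma},&\kappa\ge3.\end{cases}
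\]
\end{thm}
\begin{proof}See Appendix B.\end{proof}

\begin{thm}
For every $\kappa>3$ there are a constant $C$ and square matrices $A_D\in\mathcal A(\kappa)$, $D=1,2,\dots$, of order at most $C^D$, with the following property. If $D\ge C/\sigma^2$, then with probability $1-o(1)$, Algorithm 1 on $A_D$ satisfies, simultaneously for all $t\ge CD$,
\[
P_t=\tfrac12+o(1),\qquad\tau_t\le\sigma^3,
\]
and $x^t$ and $x^{t+1}$ have opposite signs in a fraction $1-o(1)$ of the coordinates. On this event the iterates do not converge.
\end{thm}
\begin{proof}See Appendix C.\end{proof}

\begin{cor}
Theorems 1 and 2 also hold for VAMP with the same denoiser, without damping or clipping, started at its linear step with mean $0$ and variance $1$.
\end{cor}
\begin{proof}See Appendix D.\end{proof}

\textbf{Remarks}:
\begin{itemize}
\item Let the number of iterations satisfy $\sigma^2t\to\infty$ and $t\le\exp(\sigma^{-\gamma})$ for some $\gamma<2$. Then $\sup_{A\in\mathcal A(\kappa)}\mathbb EP_t$ tends to $0$ if $\kappa<3$, and has lower limit at least $1/2$ if $\kappa>3$.
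\item With $D=\lceil C/\sigma^2\rceil$, failure takes $O(\sigma^{-2})$ iterations. By Theorem 1, no fixed $\kappa$ permits a smaller exponent, and early stopping prevents the failure.
\item The reported variance $\tau_t$ stays below $\sigma^3$ while half of the decisions are wrong. This is why the algorithm never returns to zero forcing.
\item Theorem 1 uses the two-step energy of synchronous threshold networks \cite{goles,mw}. Two successive errors on one binary symbol cannot have opposite signs. As a result, the energy controls the errors when $\lambda_{\max}(G)-\lambda_{\min}(G)<2$, which is guaranteed by $\kappa<3$.
\item In Theorem 2, a rare noise burst makes a block of estimates oscillate. The oscillation travels through blocks of slowly growing size, much like a decoding wave in spatial coupling \cite{kru}. A network of such chains collects it from any of $2^D$ possible origins. The network also keeps almost all decisions away from ties, a difficulty analogous to metastability in digital circuits \cite{marino}.
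\end{itemize}

\section{Conclusion}
For binary symbols at high SNR, and over the range of iterations given above, undamped UT-AMP and VAMP are uniformly reliable below condition number $\sqrt3$ and can fail completely above it. We have not settled the boundary case, or whether the first bound holds for unlimited time. Our matrices are not circulant, and the threshold within that class remains open.

\appendices
\section{Proof of Lemma 1}
In all appendices $\sigma$ is sufficiently small. Call a sequence $(\tau_0,\dots,\tau_k)$ \emph{admissible} if $\tau_0=1$ and, for all $t<k$,
\[
\tau_t\ge\sigma^\gamma,\qquad e^{-3/\tau_t}\le\tau_{t+1}\le\min\{0.43\tau_t,\ 5e^{-1.8/\tau_t}\}.
\]
Such a sequence has $k\le k_*:=C+\log^*(1/\sigma)$, and $\nu_t=(1+o(1))\tau_t$ for $t<k$. Since $5e^{-1.8/\tau}\le\tau^2$ for all $\tau>0$, it also has $\alpha_t\le0.43$ and $\alpha_t\le\sqrt{\tau_t}\le0.7^t$ for $t\le k$.

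\textbf{Step 1}: One coordinate. By (\ref{rec}),
\[
q^t=x+\alpha_tw^{t-1}+\xi^t,\qquad \xi^t=B_tz+(B_t-I)(\alpha_tw^{t-1}-d^t).
\]
If the variances are admissible and $|\xi_i^t|\le0.01$ for all $t\le k$, then
\begin{equation}
0.98\le x_iq_i^t\le1.45,\qquad-0.02\le x_iw_i^t\le1.01\qquad(t\le k).\label{one}
\end{equation}
Indeed, at $t=0$ both quantities lie in $[0.99,1.01]$. The bound on $w_i^{t-1}$ gives the bound on $q_i^t$. The bound on $q_i^{t-1}$ gives $x_ix_i^t\in[0.7,1]$, and the bound on $w_i^t$ follows.

\textbf{Step 2}: Frozen variances. Fix a deterministic admissible sequence. Define a surrogate iteration by using it in (\ref{rec}) and replacing Line 5 with
\[
d_i^{t+1}=-x_i\psi_t(x_iq_i^t).
\]
Here $\psi_t(u)$ is $1-\tanh(u/\nu_t)$ times a fixed smooth cutoff that increases from $0$ at $u\le0.8$ to $1$ at $u\ge0.9$. Step 1 applies to the surrogate too. For $t<k$, the function $\psi_t$ and its first two derivatives are bounded by $Ce^{-1.5/\tau_t}\le C\sqrt{\tau_{t+1}}$.

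For a vector function $f(x,n)$, let $\Delta f$ be the matrix whose $j$-th column is the change in $f$ when $x_j$ is flipped. Let $J(f)$ be the supremum over $(x,n)$ of $\|\Delta f\|+\sigma\|\partial f/\partial n\|$. Thus $J(x)=2$ and $J(z)\le C\sigma$. Taylor's formula gives
\[
\big|(\Delta d^{t+1})_{ij}+\psi_t'(x_iq_i^t)(\Delta q^t)_{ij}\big|\le C\sqrt{\tau_{t+1}}\,\big((\Delta q^t)_{ij}^2+1_{\{i=j\}}\big).
\]
The matrix with entries $(\Delta q^t)_{ij}^2$ has row and column sums at most $J(q^t)^2$. The Schur test, with the chain rule for the derivative in $n$, yields
\[
J(d^{t+1})\le C\sqrt{\tau_{t+1}}\,(1+J(q^t))^2.
\]
By induction, $1+J(q^t)+J(w^t)\le C^{2^t}\le\log(1/\sigma)$ for $t\le k$. Hence (\ref{basic}) gives
\[
J(\xi^t)\le C\sigma+\frac{C\sigma^2\sqrt{\tau_t}}{\sigma^2+\tau_t}\log^2(1/\sigma)\le C\sigma\log^2(1/\sigma).
\]

We use the following consequence of the Bernoulli and Gaussian logarithmic Sobolev inequalities, tensorization and Herbst's argument \cite[Ch.~5]{blm}. If a scalar function satisfies $\sum_j(\Delta f)_j^2+\sigma^2\sum_j(\partial f/\partial n_j)^2\le v$ everywhere, then $\Pr(|f-\mathbb Ef|>u)\le2e^{-u^2/(2v)}$. Each $\xi_i^t$ is odd in $(x,n)$, so its mean is zero, and we may take $v=J(\xi^t)^2$. Therefore the surrogate satisfies
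\begin{equation}
\Pr(|\xi_i^t|>0.005)\le2\exp\big(-c\sigma^{-2}/\log^4(1/\sigma)\big).\label{tail}
\end{equation}

\textbf{Step 3}: The actual variances. For each length, choose a $\delta^5$-net, in the maximum norm, inside the set of admissible sequences. The nets have at most $\delta^{-Ck_*}$ members in total. By (\ref{tail}), Markov's inequality and a union bound, with probability at least $1-\delta/2$ every member has $\max_t|\xi_i^t|\le0.005$ outside a fraction $\delta^5$ of the coordinates. A chi-square bound gives $\|z\|\le1$ with probability at least $1-\delta/2$. Assume both events.

Suppose that the actual sequence $(\tau_0,\dots,\tau_k)$ is admissible, and compare UT-AMP with the surrogate of a nearest net member. Both have $\|w^t\|\le C$, because $\|w^t\|\le\kappa(3+0.7^t\|w^{t-1}\|)$. By (\ref{one}), the cutoff acts on at most a fraction $\delta^5$ of the coordinates, and it changes each by at most $2$. Also $\nu_t$, $\alpha_t$, $B_t$ and $\tanh(q/\nu_t)$ are $C\sigma^{-4}$-Lipschitz in the variances and in $q$. So the two versions of $\xi^t$ differ in norm by at most $\sigma^{-Ck_*}\delta^{5/2}\le\delta^2$.

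By Chebyshev's inequality and Step 1, UT-AMP satisfies (\ref{one}) outside a fraction $\delta^2$ of the coordinates. Consequently,
\begin{gather*}
P_{k+1}\le\delta^2,\qquad e_{k+1}\le2e^{-1.96/\nu_k}+2\delta^2,\\
(1-\delta^2)e^{-2.9/\nu_k}\le\tau_{k+1}\le4e^{-1.96/\nu_k}+\delta^2.
\end{gather*}
If $\tau_k\ge\sigma^\gamma$, these bounds give $e^{-3/\tau_k}\le\tau_{k+1}\le5e^{-1.8/\tau_k}$. For $k\ge1$ we also get $\tau_{k+1}\le\tau_k^2\le0.43\tau_k$, while $\tau_1\le\sech^2(0.99)+o(1)<0.43$. The sequence therefore remains admissible up to $k=T$. There $\nu_T\le(1+o(1))\sigma^\gamma$, so $e_{T+1}\le\delta$. Finally, $e^{-3/\tau_{T-1}}\le\tau_T<\sigma^\gamma$ gives the bound on $\tau_{T-1}$.

\section{Proof of Theorem 1}
Apply Lemma 1 with an exponent $\gamma'\in(\gamma,2)$. Put $\delta=\exp(-\sigma^{-\gamma'})$ and $\bar e=\sqrt\delta$. For any fixed $c_0\in(0,1/8]$, Markov's inequality gives
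\begin{equation}
\av{(|Gz|-c_0)_+}\le\delta\label{noise}
\end{equation}
with probability at least $1-\delta$. On these events, it suffices to show $e_t\le\bar e$ from time $T+1$ to the stated horizon.

Assume that $e_s\le\bar e$ for $T<s\le t$. For these $s$ we have $\theta_s,\alpha_s\le2\bar e/\sigma^2$, so $\|w^s\|\le C$. By (\ref{rec}) and (\ref{basic}),
\begin{equation}
q^s=x+Gz-(G-I)d^s+b^s,\qquad\|b^s\|\le C\bar e/\sigma^2,\qquad|\nu_s-\sigma^2|\le C\bar e.\label{pic}
\end{equation}

\textbf{Case 1}: $\kappa\ge3$. If $x_iq_i^s<1/4$, then one of the last three terms of $q_i^s$ exceeds $1/4$ in magnitude. Hence (\ref{noise}) and Chebyshev's inequality give $e_{s+1}\le Ce_s+C\delta/\sigma^4$. It follows that $e_{t+1}\le C^{t+1}\delta/\sigma^4\le\bar e$ when $t\le\sigma^{-\gamma}$.

\textbf{Case 2}: $\kappa<3$. For $u,u'\in[-1,1]^N$, write $d=u-x$, $d'=u'-x$, $e=\av{|d|}$ and $e'=\av{|d'|}$. With $h$ the binary entropy in nats, define the symmetric function
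\[
E(u,u')=N^{-1}d^T(G-I)d'+\Psi(d)+\Psi(d'),\qquad
\Psi(d)=\av{|d|-(Gz)d-\sigma^2h(|d|/2)}.
\]
Let $\lambda_-\le1\le\lambda_+$ be the extreme eigenvalues of $G$. Since $d_id_i'\ge0$ for all $i$, the number $p=2\av{dd'}$ lies between $0$ and $S=\|d\|^2+\|d'\|^2\le2(e+e')$. Polarization, followed by evaluation at $p=0$ and $p=S$, gives
\[
N^{-1}d^T(G-I)d'\ge\frac{(\lambda_--1)(S+p)-(\lambda_+-1)(S-p)}4\ge-\varrho(e+e'),
\]
where $\varrho=\max\{(\kappa-1)/2,\ 1-1/\kappa\}<1$. Take $c_0=(1-\varrho)/8$. The inequality $h(v)\le av+e^{-a}$ gives $\sigma^2h(|d_i|/2)\le c_0|d_i|+\delta$. Together with (\ref{noise}), this shows
\begin{equation}
6c_0(e+e')-6\delta\le E(u,u')\le C(e+e'+\delta).\label{coer}
\end{equation}

The vector $x^{s+1}$ minimizes $\av{-q^su-\nu_sh(|d|/2)}$ over $u$. By (\ref{pic}) and $|d_i|=1-x_iu_i$, the function $E(x^s,u)$ equals this objective, plus a term independent of $u$, plus
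\[
\av{b^sd}+(\nu_s-\sigma^2)\av{h(|d|/2)}.
\]
As $h(v)\le2\sqrt v$, this expression has magnitude at most $C\bar e\sigma^{-2}\sqrt e$. Compare $u=x^{s+1}$ with $u=x^{s-1}$, or with $u=x^{T+1}$ when $s=T+1$. Summing over $s$ and using (\ref{coer}) and $e_{T+1}\le\delta$, we obtain
\[
e_{t+1}\le C\delta+Ct\bar e\sigma^{-2}\sqrt{\max\{\bar e,e_{t+1}\}}.
\]
For $t\le\exp(\sigma^{-\gamma})$ we have $t\sigma^{-2}\sqrt{\bar e}=o(1)$. The right side is then $o(1)\max\{\bar e,e_{t+1}\}$, which forces $e_{t+1}\le\bar e$.

\section{Proof of Theorem 2}

\subsection{The Network}
Choose an integer $L\ge51$ such that $\mu=1/(L-1)$ satisfies $(3+8\mu)/(1-\mu)\le\kappa$. Put $\eps=\mu/100$ and $\phi_j=2\mu^2(L-|j|)_+$. Then
\begin{equation}
\sum_{j\ge1}\phi_j=1+\mu,\qquad\sum_{j\ge2}\phi_j=1-\mu,\qquad\sum_{j\in\mathbb Z}\phi_j=2(1+\mu)^2\le2+7\mu.\label{ker}
\end{equation}
Every finite Toeplitz matrix $(\phi_{a-b})$ is positive semidefinite, because $\phi$ is the autocorrelation of a rectangular window.

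The coordinates will be partitioned into \emph{blocks}. A \emph{module} consists of $H+2$ blocks: a gate, a latch, and links $1,\dots,H$. Link $H$ is its output. The nominal gains $g_{ab}$ from block $b$ to block $a$ within a module are
\[
\begin{array}{ll}
\text{gate to latch: }1+\mu,&\qquad\text{latch to itself: }2+7\mu,\\[2pt]
\text{latch to link }a:\ \sum_{j\ge a}\phi_j,&\qquad\text{link }b\text{ to link }a:\ \phi_{a-b}.
\end{array}
\]
Modules are arranged in layers $0,\dots,5D$. The output of a parent feeds the gate of each of its children in the next layer.
\begin{itemize}
\item Layer $0$ has $2^D$ modules, called \emph{seeds}.
\item Each module in layers $0,\dots,3D-1$ has two children, fed with gains $2$ and $6$. A module in layer $3D$ is thus specified by a seed and a word $\omega\in\{2,6\}^{3D}$.
\item For each $\omega$, the $2^D$ modules with this word are merged by a binary tree in layers $3D+1,\dots,4D$. Each child has two parents, which feed it with gains $2$ and $6$.
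\item Each module in layers $4D,\dots,5D-1$ has one child, fed with gain $2$.
\end{itemize}
All other gains are zero. Modules beyond layer $3D$ inherit the word of their parents.

\subsection{The Matrix}
Choose $\rho>1$ with $\rho^L\le1+\eps/100$, then a large integer $\Gamma$, and then $H$ with $\rho^H\ge4\Gamma^3$. In particular, $H\ge20L$. The integer $m\ge100/\eps$ will be chosen last. In layer $k$, the gate, the latch and link $a$ have respective sizes
\[
4^km\Gamma^2,\qquad4^km\Gamma,\qquad4^k\lceil m\rho^a\rceil.
\]
Write $m_a$ for the size of block $a$ and $N$ for the total size, so that $N\le C^D$.

The connections from output to gate, gate to latch, and latch to link are \emph{one-way}. Each leads to a block smaller by a factor at least $\Gamma/2$. Define a symmetric matrix $W$, indexed by blocks, as follows. For a one-way connection from $b$ to $a$, put $W_{ab}=W_{ba}=g_{ab}\sqrt{m_a/m_b}$. For all other pairs put $W_{ab}=g_{ab}$. Let
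\[
R_{ij}=\frac{W_{ab}}{\sqrt{m_am_b}}\quad(i\in a,\ j\in b),\qquad G=\frac{I+R}{1+\tr R/N},\qquad A_D=G^{1/2}.
\]
For $i\in a$ we have $(Rv)_i=\sum_b\hat g_{ab}\av v_b$, where $\hat g_{ab}=W_{ab}\sqrt{m_b/m_a}$. A block has at most $L+1$ one-way connections. So for large $\Gamma$, their part of $W$ has norm at most $\mu$, and
\begin{equation}
\sum_b|\hat g_{ab}-g_{ab}|\le\eps/10\quad\text{for all }a.\label{gain}
\end{equation}
By (\ref{ker}), the spectrum of $W$ lies in $[-\mu,2+8\mu]$. Since $R$ and $W$ have the same nonzero eigenvalues, $A_D\in\mathcal A(\kappa)$.

The number of blocks is $o(N)$, because $D\ge C/\sigma^2\to\infty$. Therefore
\begin{equation}
B_t=(1+o(1))(I+R_t),\qquad R_t=R\big(I+\vartheta_t(I+R)\big)^{-1},\label{filter}
\end{equation}
where the prefactor is a scalar and $\vartheta_t=\theta_t/(1+\tr R/N)$. The matrix $R_t$ is built, in the same way as $R$, from
\begin{equation}
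W_t=\frac W{1+2\vartheta_t}\sum_{j\ge0}\Big(\frac{\vartheta_t}{1+2\vartheta_t}\Big)^j(I-W)^j.\label{neu}
\end{equation}
Let $\dist$ be the distance in the graph of nonzero entries of $W$. As $\|I-W\|\le1.2$, we get $|(W_t)_{ab}|\le C\,0.6^{\dist(a,b)}/(1+\theta_t)$.

Each end of a module meets at most two other modules, and crossing a module takes at least $10$ steps. Paths from $a$ with $j$ complete crossings reach at most $C2^j$ blocks, each of size at most $C4^jm_a$. Thus
\[
\sum_b0.66^{\dist(a,b)}\sqrt{m_b/m_a}\le C\sum_{j\ge0}(4\cdot0.66^{10})^j\le C.
\]
For a nonempty set $\mathcal C$ of blocks, define the seminorm $\|v\|_*=\max_b1.1^{-\dist(b,\mathcal C)}|\av v_b|$. We have shown that
\begin{equation}
\|R_tv\|_*\le C_*\|v\|_*/(1+\theta_t),\qquad\|Rv\|_*\le C_*\|v\|_*,\label{loc}
\end{equation}
with a constant $C_*\ge10$ independent of $m$, $D$ and $\mathcal C$. Put $\chi=\eps/(10C_*)$ and $\eta=\chi/(100C_*)$.

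\subsection{A Likely Event}
Call coordinate $i$ \emph{good} if $|z_i|\le\eta$. Call block $a$ \emph{typical} if $|\av x_a|\le\eta$ and $\av{z^2}_a\le\eta^3$. In a typical block, $|\av z_a|\le\eta$ and all but a fraction $\eta$ of the coordinates are good.

A seed with latch $\ell$ is \emph{eligible} if $|\av x_\ell|\le\eta$ and all other blocks of the seed and of its descendants in layers below $D/2$ are typical. It is a \emph{$\beta$-trigger} if, in addition,
\[
|x_i+z_i-\chi(x_i+\beta)|\le\eta\quad\text{for all }i\in\ell.
\]
For a large fixed $m$ and $D\ge C/\sigma^2$, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item The conclusions of Lemma 1 hold with $\gamma=1$.
\item All blocks in layers $k\ge D/2$ are typical and have $|\av x_a|\le1/D$. Every block has $|\av z_a|\le D$. All but a fraction $\sigma^4$ of the coordinates are good.
\item There are a $\frac12$-trigger and a $\frac34$-trigger.
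\end{enumerate}
For 2), note that $\sigma^2I/4\preceq\mathrm{Cov}(z)\preceq2\sigma^2I$. There are at most $C^D$ blocks, and those in layers $k\ge D/2$ have size at least $2^D$. The first two claims follow from a union bound with Hoeffding's inequality, the chi-square bound $\Pr(\av{z^2}_a>\eta^3)\le e^{-cm_a/\sigma^2}$, and the Gaussian tail bound. The last follows from Markov's inequality.

For 3), choose $m$ with $2(H+2)\sum_{k\ge0}2^ke^{-\eta^2m4^k/2}\le0.1$. The eligibility conditions on $x$ then hold independently for different seeds, each with probability at least $0.9$. Those on $z$ hold for each seed with probability $1-o(1)$. Write $z=z'+z''$ with independent centered Gaussian terms and $z'\sim\mathcal N(0,\sigma^2I/4)$. By Hoeffding's and Markov's inequalities, with probability $1-o(1)$ at least half of the seeds are eligible and have $|z_i''|\le1$ on their latch.

Condition on $x$, on $z''$, and on $z'$ outside the seed latches. These latches have the fixed size $m\Gamma$. So, for either $\beta$, the seeds just found are $\beta$-triggers independently, each with probability at least $e^{-C'/\sigma^2}$ for a constant $C'$. Since $2^De^{-C'/\sigma^2}\to\infty$ when $C$ is large, 3) follows. The rest of the proof is deterministic, on this event.

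\subsection{Start of the Oscillation}
All seeds have identical neighborhoods of radius $D$. By (\ref{neu}), the positive number $K=1+(W_T)_{\ell\ell}$ is the same for all seed latches $\ell$, up to $o(1)$. The two intervals $\{K:|\beta K-1|<1/5\}$, for $\beta=\frac12$ and $\beta=\frac34$, are disjoint. We can therefore fix a trigger, with latch $\ell$, such that
\begin{equation}
|\beta K-1|\ge1/5-o(1).\label{gap}
\end{equation}

Let $\mathcal C$ consist of the blocks of this seed, of its descendants, and of all modules in layers $k\ge D$. Apart from $\ell$, every atypical block is at distance at least $D/2$ from $\mathcal C$. With $\mathbf 1_\ell$ the indicator of $\ell$, it follows that
\[
\|z-\chi\beta\mathbf 1_\ell\|_*\le2\eta,\qquad\|z\|_*\le\chi.
\]
Call $b$ \emph{near} if $1.1^{\dist(b,\mathcal C)}\le1/\eta$. All near blocks other than $\ell$ are typical. Call a coordinate \emph{regular} if it lies in $\ell$ or is a good coordinate of a near block.

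We argue by induction on $t_1\ge T+1$, with the hypothesis
\begin{equation}
\tau_t\le\sigma^3\quad\text{for }T<t\le t_1.\label{hyp}
\end{equation}
Lemma 1 gives the case $t_1=T+1$. Until the induction is closed, only iterations $t\le t_1$ are considered.

For these iterations $\alpha_t\le\max\{0.7^t,\sigma\}$. By (\ref{rec}), (\ref{filter}) and (\ref{loc}), $\|w^t\|_*\le C(1+\alpha_t\|w^{t-1}\|_*)$, so $\|w^t\|_*\le C$. On regular coordinates this gives $|w_i^t|\le C(1+\alpha_t|w_i^{t-1}|)$, so $|w_i^t|\le C$. For $t\ge T-1$, both $\alpha_t$ and $\nu_t$ are $o(1)$. Hence, for these $t$ and regular $i$,
\begin{equation}
q_i^t=x_i+z_i+[R_t(z-d^t)]_i+o(1),\label{field}
\end{equation}
and $x_i^{t+1}=\sgn q_i^t+o(1)$ whenever $|q_i^t|\ge\chi/10$. For $t>T$ we may replace $R_t$ by $R$ in (\ref{field}), since $R-R_t=\vartheta_t(I+R)R_t$ and $\theta_t\le\sigma$.

At $t=T-1$ we have $\theta_t\ge1/\sigma$, so the term with $R_t$ is $o(1)$. Thus $x_i^T=x_i+o(1)$ on all regular coordinates. Using $|d_i^T|\le2$ elsewhere, we get $\|d^T\|_*\le3\eta$.

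At $t=T$, the term with $R_t$ has magnitude at most $2C_*\chi\le\eps/5$ on $\mathcal C$. Hence
\begin{equation}
|\av{d^{T+1}}_a|\le3\eta\quad\text{for }a\in\mathcal C\setminus\{\ell\}.\label{quiet}
\end{equation}
On $\ell$, we have $|q_i^T-\chi(x_i+\beta K)|\le5C_*\eta+\eta+o(1)\le0.06\chi$. By (\ref{gap}) there are two cases.

\textbf{Case 1}: $\beta K>1$. Then $x_i^{T+1}=1+o(1)$ on $\ell$.

\textbf{Case 2}: $\beta K<1$. Then $x_i^{T+1}=x_i+o(1)$ on $\ell$. All neighbors of $\ell$ lie in $\mathcal C$, $\hat g_{\ell\ell}\ge2$ and $\sum_b\hat g_{\ell b}\le4$. So (\ref{field}) and (\ref{quiet}) give $q_i^{T+1}\ge\chi(3\beta-1)-22\eta\ge\chi/4$ on $\ell$. Hence $x_i^{T+2}=1+o(1)$ there.

\subsection{Behavior of One Module}
For $t>T$, define the state and the field of block $a$ by
\[
u_a^t=(-1)^t\av{d^t}_a,\qquad f_a^t=\sum_bg_{ab}u_b^t.
\]
Always $|u_a^t|\le2$, and $|u_a^t|\le1+\eps$ on $\mathcal C$. By (\ref{gain}), (\ref{loc}) and (\ref{field}), every good coordinate of a block $a\in\mathcal C\setminus\{\ell\}$ satisfies
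\begin{equation}
|q_i^t-x_i+(-1)^tf_a^t|\le\eps/2.\label{site}
\end{equation}
Write $u\approx v$ for $|u-v|\le\eps$. Averaging the resulting decisions gives, for $s=\pm1$,
\begin{equation}
\begin{aligned}
|f_a^t|\le1-\eps&\ \Longrightarrow\ u_a^{t+1}\approx0,\\
sf_a^t\ge1+\eps&\ \Longrightarrow\ u_a^{t+1}\approx s,\\
sf_a^t\ge-1+\eps&\ \Longrightarrow\ su_a^{t+1}\ge-\eps.
\end{aligned}\label{rule}
\end{equation}
In the first case all good coordinates are correct. In the second they all take the sign $s(-1)^{t+1}$. In the third, those whose true symbol has this sign are correct, and errors on the other symbols can only increase $su_a^{t+1}$. The second implication also holds for $\ell$, where $|q_i^t+(-1)^tf_\ell^t|\le\eps$.

Consider any module in $\mathcal C$. By (\ref{quiet}), its blocks other than $\ell$ are $\approx0$ at time $T+1$. Let $t_*$ be the first time after $T$ at which its latch has $|u|\ge1-2\mu$, if there is one, and let $s$ be the sign of that state. Before $t_*$, every link has $|f|\le(1+\mu)(1-2\mu)+3\eps\le1-\mu+3\eps$ and stays $\approx0$. From $t_*$ on, whatever the gate does, the latch has
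\[
sf\ge(2+7\mu)(1-2\mu)-(1+\mu)(1+\eps)\ge1+\mu.
\]
It is therefore $\approx s$ at all later times.

We claim that at time $t_*+j$, $j\ge1$, links $a<j$ are $\approx s$, link $j$ has $su\ge-\eps$, and links $a>j$ are $\approx0$. To see this, regard the latch as occupying all positions $a\le0$ of the chain. By (\ref{ker}) and induction on $j\ge0$, the link fields at time $t_*+j$ satisfy
\begin{equation}
sf_a\ge1+\mu-3\eps\ \ (a\le j),\qquad sf_{j+1}\ge-3\eps,\qquad|f_a|\le1-\mu+3\eps\ \ (a\ge j+2),\label{front}
\end{equation}
and (\ref{rule}) gives the claim at the next time. Call a state \emph{hard} if it is $\approx0$, $\approx1$ or $\approx-1$. We conclude that the output of every module in $\mathcal C$ is hard at all times but at most one.

Suppose that the latch \emph{jumps}, meaning that it is $\approx0$ before $t_*$ and $\approx s$ at $t_*$. Then the same induction gives $sf_{j+1}\ge1+\mu-3\eps$ in (\ref{front}). The output is always hard, and it is $\approx s$ from time $t_*+H$ on. The trigger latch jumps, with $t_*\le T+2$.

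Call a module in $\mathcal C$, other than the trigger, \emph{clean} if its gate never has $1/2<|f|<3/2$. Its gate is then always hard. Its latch has $|f|\le4\eps$ until the gate is first $\approx\pm1$, and has $|f|\ge1+\mu-4\eps$ at that time. So the latch either stays $\approx0$ or jumps one step later. In a clean module, therefore, the output is always hard, and all fields stay at distance at least $\mu/2$ from $\pm1$.

\subsection{Spread of the Oscillation}
A module whose parents always have hard outputs is clean, because its gate field is within $8\eps$ of an even integer. Next, a module in layers $D,\dots,3D-1$ has at most one child that is not clean. Indeed, at the single time when its output may fail to be hard, the two children require $|u|\in(\frac14,\frac34)$ and $|u|\in(\frac1{12},\frac14)$, respectively, in order not to be clean.

Layer $D$ has $4^D$ modules. Hence at most $4^D$ modules in layer $3D$ are not clean, and they involve at most a fraction $2^{-D}$ of the $8^D$ words. For every other word, all modules in layers $3D,\dots,5D$ are clean. Let $\mathcal F$ be the set of modules in layers above $4D$ with these other words. The total size of a layer at least doubles from each layer to the next, so $\mathcal F$ contains all but a fraction $C2^{-D}$ of the coordinates.

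By (\ref{site}), good coordinates in $\mathcal F$ have $|q_i^{t_1}|\ge\mu/4$. Since $\nu_{t_1}\le2\sigma^2$,
\[
\tau_{t_1+1}\le\sigma^4+C2^{-D}+4e^{-\mu/(4\sigma^2)}\le\sigma^3.
\]
This closes the induction. Thus (\ref{hyp}) and everything deduced from it hold with $t_1=\infty$.

All descendants of the trigger up to layer $3D$ are clean. So every module in $\mathcal F$ is reached from the trigger along a path of clean modules whose parents all have hard outputs. If one such parent has output $\approx\pm1$, the gate field has magnitude at least $2-8\eps$, since the gains $2$ and $6$ cannot cancel. Hence $t_*$ increases by at most $H+2$ per layer along the path.

Modules in $\mathcal F$ have a single parent, so their gates also keep their sign. For $t\ge CD$, all good coordinates of each block in $\mathcal F$ therefore equal $s(-1)^t+o(1)$, with $s=\pm1$ depending only on the block. These coordinates form a fraction $1-o(1)$ of all coordinates, and each such block has $|\av x_a|\le1/D$. This gives $P_t=1/2+o(1)$ and the stated oscillation.

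\section{Proof of Corollary 1}
Let $B(\tau)$ and $\nu(\tau)$ be the matrix in (\ref{rec}) and the variance in Line 3, as functions of $\tau$. VAMP \cite[Alg.~2]{vamp} keeps Lines 5 and 6 and uses
\begin{gather*}
\tilde x^t=x^t+\frac{\alpha_t}{1-\alpha_t}(x^t-q^{t-1}),\qquad\tilde\tau_t=\frac{\tau_t}{1-\alpha_t},\\
q^t=\tilde x^t+B(\tilde\tau_t)(x+z-\tilde x^t),\qquad\nu_t=\nu(\tilde\tau_t)-\tilde\tau_t,
\end{gather*}
with $\alpha_t=\tau_t/\nu_{t-1}$, $\tilde x^0=0$ and $\tilde\tau_0=1$. While $\alpha_t\le1/2$, (\ref{basic}) gives $\sigma^2\le\nu_t\le\min\{\kappa\sigma^2,\sigma^2+C\tau_t\}$.

The vector $q^0-x=B(1)z+(B(1)-I)x$ has $J\le C\sigma$. The concentration bound in Appendix A gives $\mathbb Ee_1\le e^{-c/\sigma^2}$. So, for each $\delta$ as in Lemma 1, we have $e_1\le\delta$ and $\|z\|\le1$ with probability at least $1-\delta$. This replaces Lemma 1, with $T=0$.

For $t\ge1$, the memory term $\alpha_tB_tw^{t-1}$ in (\ref{rec}) is replaced by
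\[
\frac{\alpha_t}{1-\alpha_t}\big(I-B(\tilde\tau_t)\big)(x^t-q^{t-1}).
\]
Under either induction hypothesis $\alpha_t\le\tau_t/\sigma^2=o(1)$. The recursions that bounded $w^t$ now bound $q^t$, in $\|\cdot\|$, in $\|\cdot\|_*$ and on regular coordinates. The memory term is thus $O(\alpha_t)$ in each sense. So (\ref{pic}) holds, and Appendix B applies. Likewise (\ref{field}) holds for all $t\ge0$, with $\theta_t=\tilde\tau_t/\sigma^2$. Since $\theta_0=\sigma^{-2}$, we have $x_i^1=x_i+o(1)$ on regular coordinates, for either trigger. This gives (\ref{quiet}) and the situation of Case 2 in Appendix C, and the remainder of that proof is unchanged.

\begin{thebibliography}{99}
\bibitem{gx} Q. Guo and J. Xi, ``Approximate message passing with unitary transformation,'' arXiv:1504.04799, 2015.
\bibitem{rsfs} S. Rangan, P. Schniter, A. K. Fletcher, and S. Sarkar, ``On the convergence of approximate message passing with arbitrary matrices,'' arXiv:1402.3210.
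\bibitem{fde} Q. Guo, D. Huang, S. Nordholm, J. Xi, and Y. Yu, ``Iterative frequency domain equalization with generalized approximate message passing,'' \emph{IEEE Signal Process. Lett.}, vol.~20, 2013.
\bibitem{otfs} Z. Yuan, F. Liu, W. Yuan, Q. Guo, Z. Wang, and J. Yuan, ``Iterative detection for orthogonal time frequency space modulation with unitary approximate message passing,'' arXiv:2008.06688.
\bibitem{vamp} S. Rangan, P. Schniter, and A. K. Fletcher, ``Vector approximate message passing,'' arXiv:1610.03082.
\bibitem{gec} A. K. Fletcher, M. Sahraee-Ardakan, S. Rangan, and P. Schniter, ``Expectation consistent approximate inference: Generalizations and convergence,'' arXiv:1602.07795.
\bibitem{furudoi} T. Furudoi, T. Takahashi, S. Ibi, and H. Ochiai, ``Discrete-valued signal estimation via low-complexity message passing algorithm for highly correlated measurements,'' arXiv:2411.07558.
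\bibitem{va} M. K. Varanasi and B. Aazhang, ``Multistage detection in asynchronous code-division multiple-access communications,'' \emph{IEEE Trans. Commun.}, vol.~38, 1990.
\bibitem{nhc} A. Nordio, M. Hernandez, and G. Caire, ``Design and performance of a low-complexity iterative multiuser joint decoder based on Viterbi decoding and parallel interference cancellation,'' Eur\'ecom publication 834, 2002.
\bibitem{goles} E. Goles-Chacc, F. Fogelman-Souli\'e, and D. Pellegrin, ``Decreasing energy functions as a tool for studying threshold networks,'' \emph{Discrete Appl. Math.}, vol.~12, 1985.
\bibitem{mw} C. M. Marcus and R. M. Westervelt, ``Dynamics of iterated-map neural networks,'' \emph{Phys. Rev. A}, vol.~40, 1989.
\bibitem{kru} S. Kudekar, T. Richardson, and R. Urbanke, ``Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.
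\bibitem{marino} L. R. Marino, ``General theory of metastable operation,'' \emph{IEEE Trans. Comput.}, vol.~C-30, 1981.
\bibitem{blm} S. Boucheron, G. Lugosi, and P. Massart, \emph{Concentration Inequalities}. Oxford University Press, 2013.
\end{thebibliography}
\end{document}
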